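# The Minimax Number of Suboptimal Plays in Piecewise-stationary Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Liu, Lee, and Shroff (2018) bounds how often a change-detection policy plays a suboptimal arm. We determine the best possible bound of this kind. Suppose there are $K$ arms, $T$ slots and $S$ stationary segments, with gaps at least $\Delta$, jumps at least $\epsilon$, and breakpoints at least $L$ slots apart. Under mild conditions on these parameters, the minimax expected number of suboptimal plays is, up to universal constants,

$$
\frac{KS\log T}{\Delta^2}+\frac{\sqrt{KST}}{\max(\epsilon,\Delta)}+\frac{KT}{L\epsilon^2}\log\left(1+\frac{L\epsilon^2}{\Delta}\sqrt{\frac{S}{KT}}\right).\tag{1}
$$

A new policy, CUSUM-Burst, attains this rate for all bounded rewards without knowing $S$ or $\Delta$. The last term is the cost of two large jumps that combine into a small one. It identifies the segment length at which change detection begins to help. It also shows that the theorem of Liu, Lee, and Shroff needs a stronger separation assumption than the one stated.

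## 1 Introduction

In a multi-armed bandit problem, a decision maker repeatedly selects one of $K$ arms and sees only the reward of that arm. If the reward distributions are fixed, an arm with gap $\Delta$ is played about $\Delta^{-2}\log T$ times by a good policy, and this is unavoidable (Lai and Robbins 1985).

We study the same count when the means are piecewise constant. The number of suboptimal plays bounds the regret from above, and it measures how well the policy tracks the identity of the best arm. It depends on two scales: the gap $\Delta$ between arms, and the size $\epsilon$ of a jump. When $\Delta\ll\epsilon$, noticing a change should be much cheaper than finding the best arm. Existing policies fall into two groups.

*Passively adaptive policies* forget old observations at a preset rate. SW-UCB makes $O(K\sqrt{ST\log T}/\Delta^2)$ suboptimal plays (Garivier and Moulines 2008). Exp3.S has regret $O(\sqrt{KST\log T})$ (Auer et al. 2002), and dividing by $\Delta$ bounds its suboptimal plays. Neither bound benefits from large jumps.

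*Actively adaptive policies* test for changes and restart. AdSwitch matches the regret of Exp3.S without knowing $S$ (Auer, Gajane, and Ortner 2019). Zhang (2026) extends this, up to logarithms, to oblivious adversaries. The minimax regret is $\Omega(\sqrt{KST})$ (Zhou et al. 2020), so dividing a worst-case regret bound by $\Delta$ can never give less than order $\sqrt{KST}/\Delta$.

Liu, Lee, and Shroff (2018) proposed CUSUM-UCB, whose guarantee separates the two scales. For fixed $K$ and detector parameters, their Theorem 3 and its tuning assert $O(S\Delta^{-2}\log T+\sqrt{ST\log(T/S)})$ suboptimal plays. They assume Bernoulli rewards, known $S$, and a constant distance between breakpoints. M-UCB (Cao et al. 2019) has a gap-free term $\sqrt{KST\log T}/\epsilon$, but it needs segments of length of order $L_0\sqrt{\log T}$, where

$$L_0=\epsilon^{-1}\sqrt{KT/S}.$$

Besson et al. (2022) and Huang et al. (2025) remove the knowledge of $S$, again for segments longer than the detection delay. To our knowledge, it was not known whether such separation is necessary, or what can be achieved without it.

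Our contributions are the following.

1. We design CUSUM-Burst, which explores in short sequential tests and restarts only on separate, high-confidence evidence. We bound its suboptimal plays by (1) for **every** segment length. The policy needs neither $S$ nor the gaps.
2. We prove a matching lower bound on Bernoulli instances. The two bounds agree up to universal constants whenever $KS/\Delta^2\le T^{0.9}$.
3. We identify the separation that is needed. For $\Delta\ll\epsilon$, the last two terms of (1) reduce to $\sqrt{KST}/\epsilon$ exactly when $L$ is at least of order $L_0\log(\epsilon/\Delta)$. With constant separation, no policy achieves the bound asserted for CUSUM-UCB.

Section 2 gives the model. Sections 3 and 4 describe the framework and the policy, and Section 5 states the guarantees. All proofs are in the appendices.

## 2 Problem Formulation

### 2.1 Basic Setting

Let $2\le K\le T$. In slot $t\le T$, the policy selects an arm $I_t\in\{1,\dots,K\}$ and observes $X_t(I_t)$. The vectors $X_t\in[0,1]^K$ are independent, and their means $\mu_t$ are fixed in advance. Each slot has a unique best arm $i_t^*$. We study

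$$N_T=\sum_{t=1}^T\mathbf 1\{I_t\ne i_t^*\}.$$

This is $\sum_i\tilde N_T(i)$ in the notation of Liu, Lee, and Shroff. The regret $R(T)=\mathbb E\sum_t(\mu_t(i_t^*)-\mu_t(I_t))$ is at most $\mathbb E[N_T]$.

Throughout, $\|\cdot\|$ is the maximum norm, and $c,C$ are positive universal constants that may change between statements. For a vector $x$, let $\operatorname{gap}(x)$ be its largest coordinate minus its second largest. Then

$$|\operatorname{gap}(x)-\operatorname{gap}(x')|\le2\|x-x'\|.\tag{2}$$

### 2.2 Piecewise-stationary Environment

A *segment* is a maximal interval on which $\mu_t$ is constant. There are $S$ segments, with mean vectors $\mu^1,\dots,\mu^S$. Put

$$\Delta_s=\operatorname{gap}(\mu^s),\qquad H=K\sum_{s=1}^S\Delta_s^{-2}.$$

The policy knows $K$, $T$, an integer $L\ge1$ and a number $\epsilon\in(0,1]$ with the following properties.

**Assumption 1 (Separation).** Every segment other than the first and the last has at least $L$ slots.

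**Assumption 2 (Detectability).** $\|\mu^{s+1}-\mu^s\|\ge\epsilon$ for all $s<S$.

Assumption 2 requires only one arm to jump by $\epsilon$. Liu, Lee, and Shroff require this of every arm that moves, and their jump parameter is our $\epsilon/3$.

We write

$$\ell=\frac{L\epsilon^2}{K},\qquad \phi_\kappa(y)=\int_0^y\frac{du}{1+\kappa u}\quad(\kappa,y\ge0).$$

Thus $\phi_0(y)=y$, and $\phi_\kappa(y)=\kappa^{-1}\log(1+\kappa y)$ for $\kappa>0$.

## 3 Burst-based Framework

The policy runs in *epochs*. Each epoch has a *learning phase*, which produces a reference mean vector, followed by a *monitoring phase*, which ends at an alarm. Two difficulties shape the design.

(1) *Expensive confirmation.* A reliable alarm needs about $\epsilon^{-2}\log T$ samples of an arm. Collecting them at the background exploration rate puts a logarithm into the delay. We instead launch random *bursts* of samples, which continue only while the data look suspicious. A burst is short when nothing has changed. After a change, it has a constant chance of running until the change is confirmed, provided it tests the right arm and direction.

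(2) *Hidden changes.* An arm can rise by $\epsilon+2\Delta$ and fall by $\epsilon$ after $L$ slots. A policy that misses the middle segment faces a change of only $2\Delta$. We therefore use bursts at two scales. The fine bursts are needed only if all coarse bursts have missed an entire segment.

Several ingredients come from earlier work. A burst is a one-sided sequential test (Wald 1947), similar to one excursion of CUSUM (Page 1954), with the increments used by Liu, Lee, and Shroff. Letting a CUSUM statistic decide when to sample is the idea behind the data-efficient detectors of Banerjee and Veeravalli (2013). AdSwitch uses randomly started runs of samples, at a rate that grows with the number of restarts. Our window comparisons follow Lepski (1990) and AdSwitch. Zhang, Zhu, and Xie (2026) also alternate between round-robin scanning and playing a leader, for a different objective.

## 4 Application of the Framework

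Let $\Lambda=2\log T>1$ and $w(m)=\sqrt{\Lambda/m}$. A *sweep* plays arms $1,\dots,K$ in $K$ consecutive slots. Number the sweeps in order of execution. A *window* $J$ is a nonempty set of completed sweeps with consecutive numbers; they need not be adjacent in time. Its vector of average rewards is $\bar Y_J$.

### 4.1 Learning phase

Perform sweeps until, for some $m$, the window $W$ of the latest $m$ sweeps of this phase satisfies

$$\operatorname{gap}(\bar Y_W)\ge16w(m),\qquad \|\bar Y_J-\bar Y_W\|\le2w(|J|)\ \text{ for all windows }J\subseteq W.\tag{3}$$

Take the shortest such $W$, and set

$$\hat\mu=\bar Y_W,\qquad g=\operatorname{gap}(\hat\mu),\qquad r=\max(g,\epsilon).$$

The *leader* is the arm that maximizes $\hat\mu$. By (3),

$$|W|\ge256\Lambda/g^2.\tag{4}$$

### 4.2 CUSUM bursts

A burst of scale $\rho\in\{g,r\}$ draws an arm $i$ and a sign $\sigma\in\{-1,1\}$ uniformly at random, and sets $Z=1/\rho$. It then plays $i$ repeatedly, with the update

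$$Z\leftarrow Z+\sigma\big(X_t(i)-\hat\mu(i)\big)-\rho/4.$$

These plays are called *probes*. The burst stops when $Z\le0$, or after $n_{\max}=K\lceil64\Lambda/g^2\rceil$ probes.

Probes are counted across all bursts of the epoch. Immediately after every $K$-th probe, the policy inserts one *monitoring sweep*, even if the burst has just stopped. It then raises an *alarm* if some window $J$ of this epoch's monitoring sweeps satisfies

$$\|\bar Y_J-\hat\mu\|>g/16+w(|J|).\tag{5}$$

In this way, a long burst on one arm also supplies evidence about all the others.

### 4.3 CUSUM-Burst policy

Set $\kappa=\ell/16$ if $\ell\ge660\Lambda$, and $\kappa=0$ otherwise.

> **Algorithm 1: CUSUM-Burst.** Initialize $U=V=0$. Repeat the following epoch until slot $T$ has been played.
>
> 1. Run the learning phase to obtain $\hat\mu$, $g$ and $r$.
> 2. Update $U\leftarrow U+K/r^2$ and $V\leftarrow V+K/g^2$. Set
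> $$\alpha=\sqrt{U/T}+\phi_\kappa\big(\sqrt{V/T}\big).$$
> 3. Play the leader once. Call this a *free slot*.
> 4. Choose one of three options: a burst of scale $g$ with probability $\alpha g^2$, a burst of scale $r$ with probability $\alpha r^2$, or no burst. Run the chosen burst with its inserted sweeps.
> 5. If an alarm occurs, end the epoch at once. Otherwise return to step 3.

The learning windows are disjoint, so (4) gives $U\le V\le T/256$. Hence $\alpha\le1/8$, and step 4 is well defined. A burst is *launched in* the segment that contains the preceding free slot. A subscript $j$ denotes a value in epoch $j$ after step 2, with $U_0=V_0=0$.

## 5 Performance Analysis

We first reduce the number of suboptimal plays to probing costs and detection delays. We then bound these quantities, combine the bounds, and give the lower bound.

Fix an epoch that completes its learning phase, and let $d_s=\|\mu^s-\hat\mu\|$. Relative to this epoch, segment $s$ is

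- *calm* if $d_s\le g/8$;
- *hidden* if $g/2\le d_s<r/2$;
- *far* if $d_s\ge r/2$.

The leader is optimal in every segment that is neither hidden nor far. For a segment that is not calm, put $m_s=\lceil16\Lambda/d_s^2\rceil$. A free slot in a hidden or far segment $s$ is *exposed* if at least $2Km_s$ slots of $s$ follow it.

Let $D_j$ and $D'_j$ count the exposed slots of epoch $j$ in far and hidden segments, respectively. Let $F$ count, over all epochs, the probes made in a calm segment by a burst launched in that same segment. Let $\mathcal G$ be the event that $\|\bar Y_J-\mu^s\|\le w(|J|)$ for every segment $s$ and every window $J$ lying inside $s$.

**Theorem 1 (Decomposition).** We have $\mathbb P(\mathcal G)\ge1-T^{-2}$. On $\mathcal G$, there are at most $S$ epochs, every $V_j$ is at most $3H$, and

$$N_T\le C\Lambda H+2F+\sum_j(D_j+D'_j).$$

**Proposition 1 (One burst).** Consider a burst of scale $\rho$ launched in segment $s$. Condition on the past and on $(i,\sigma)$.

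(a) If $s$ is calm, the expected number of its probes in $s$ is at most $18/\rho^2$.

(b) If $\sigma(\mu^s(i)-\hat\mu(i))\ge\rho/2$, then $Z$ becomes nonpositive during $s$ with probability at most $e^{-2}$.

**Theorem 2 (Detection delay).** Let $\mathcal H_j$ be the history when learning phase $j$ is completed. Under Assumptions 1 and 2,

$$\mathbb E[D_j\mathbf 1_{\mathcal G}\mid\mathcal H_j]\le\frac{4K}{\alpha_jr_j^2},\qquad
\mathbb E[D'_j\mathbf 1_{\mathcal G}\mid\mathcal H_j]\le\frac{4K}{\alpha_jg_j^2}\,e^{-2\kappa\alpha_j}.$$

These bounds allow any number of missed changes, including changes during learning. They lead to our main result.

**Theorem 3 (CUSUM-Burst).** Under Assumptions 1 and 2,

$$\mathbb E[N_T]\le C\left[H\log T+\sqrt{T\min\{H,\,KS/\epsilon^2\}}+\frac T\ell\log\Big(1+\ell\sqrt{H/T}\Big)\right].$$

In particular, if all gaps are at least $\Delta$, then $\mathbb E[N_T]$ is at most $C$ times (1).

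Let $\mathcal E$ be the class of environments that satisfy Assumptions 1 and 2, have at most $S$ segments, and have all gaps at least $\Delta$.

**Theorem 4 (Lower bound).** Suppose $S\ge3$, $2SL\le T$, $\epsilon,\Delta\in(0,1/32]$ and $KS/\Delta^2\le T$. For every policy, even one that knows all these parameters, some environment in $\mathcal E$ has

$$\mathbb E[N_T]\ge c\left[\frac{KS}{\Delta^2}\log\Big(1+\frac{T\Delta^2}{KS}\Big)+\frac{\sqrt{KST}}{\max(\epsilon,\Delta)}+\frac T\ell\log\Big(1+\frac\ell\Delta\sqrt{\frac{KS}T}\Big)\right].$$

This environment has Bernoulli rewards, and every nonzero jump of every arm is at least $\epsilon$.

The two bounds differ only in the first logarithm, which gives the following.

**Corollary 1 (Minimax rate).** If in addition $KS/\Delta^2\le T^{0.9}$, then $\inf_\pi\sup_{\mathcal E}\mathbb E[N_T]$ is within universal constant factors of (1), and CUSUM-Burst attains this rate.

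Any fixed exponent below $1$ can replace $0.9$.

**Remark 1 (The role of separation).** Let $\Delta\le\epsilon$ and $x=L/L_0$. The last term of (1) equals

$$\frac{\sqrt{KST}}\epsilon\cdot\frac{\log(1+x\epsilon/\Delta)}x.$$

For $x\le\Delta/\epsilon$, this has order $\sqrt{KST}/\Delta$, so large jumps give no benefit. For $x\ge\log(\epsilon/\Delta)$, the second factor is at most $2$, and

$$R(T)\le\mathbb E[N_T]\le C\left(\frac{KS\log T}{\Delta^2}+\frac{\sqrt{KST}}\epsilon\right).$$

This has the form of the CUSUM-UCB guarantee, with no logarithm under the square root and with $S$ unknown. Conversely, suppose the second factor is at most $A$. Then $x\epsilon/\Delta\le e^{Ax}-1\le Axe^{Ax}$, so $x\ge A^{-1}\log(\epsilon/(A\Delta))$.

Table 1 illustrates these regimes. In the middle range, the gain over earlier guarantees is polynomial in $T$.

**Table 1.** Orders of bounds on $\mathbb E[N_T]$ for fixed $K$, $S\ge3$ and $\epsilon\le1/32$, with $\Delta=T^{-1/5}$ and $L=\lceil T^a\rceil$.

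| Policy | $0\le a\le0.3$ | $0.3<a<0.5$ | $0.5<a<1$ |
|---|---|---|---|
| SW-UCB | $T^{0.9}\sqrt{\log T}$ | $T^{0.9}\sqrt{\log T}$ | $T^{0.9}\sqrt{\log T}$ |
| Exp3.S, AdSwitch (regret divided by $\Delta$) | $T^{0.7}\sqrt{\log T}$ | $T^{0.7}\sqrt{\log T}$ | $T^{0.7}\sqrt{\log T}$ |
| M-UCB, GLR-klUCB† | not covered | not covered | $\sqrt{T\log T}$ |
| **CUSUM-Burst** | $T^{0.7}$ | $T^{1-a}\log T$ | $\sqrt T$ |
| **Lower bound** | $T^{0.7}$ | $T^{1-a}\log T$ | $\sqrt T$ |

† Cao et al. (2019) and Besson et al. (2022) state regret bounds. We list their exploration and delay terms, which count slots, under their recommended tunings.

**Remark 2 (Constant separation is insufficient).** Theorem 3 of Liu, Lee, and Shroff assumes that breakpoints are more than $KM$ slots apart. Take $K=2$, $S=3$, a fixed irrational $\epsilon\le1/32$, a large constant $M$, $L=2M+1$ and $\Delta=T^{-1/5}$. The instances of Theorem 4 satisfy all their assumptions.

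Their constants also depend on the distance from $\mu_t(i)\pm\epsilon/3$ to the multiples of $1/M$. Our means lie within $2\Delta$ of $\frac14+\{0,\epsilon,2\epsilon\}$, so this distance stays bounded away from zero for large $T$. Choose their threshold to be a large constant times $\log T$, and their exploration rate to be $\sqrt{(\log T)/T}$. Their theorem then gives $\mathbb E[N_T]=O(\sqrt{T\log T})$ uniformly over these instances, while Theorem 4 gives $\Omega(T^{0.7})$.

Their bound on suboptimal plays therefore cannot hold as stated. This obstruction is separate from the concentration error noted by Besson et al. (2022), and it applies to every policy.

**Remark 3 (The inputs $L$ and $\epsilon$ are needed).** Take $K=2$, $S=3$, $\Delta=T^{-1/5}$ and $T$ divisible by $4$. A policy that is rate-optimal for $\epsilon=1/32$ and $L=\lceil T^{0.6}\rceil$ makes $O(\sqrt T)$ suboptimal plays on stationary instances with gap $\Delta$. By Lemma 7 in Appendix F, it makes $\Omega(T^{0.9})$ on some instance when $L$ is changed to $1$, and also when $\epsilon$ is changed to $\Delta$. In both cases the minimax rate is $T^{0.7}$.

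## 6 Conclusion

We determined the minimax number of suboptimal plays as a joint function of the horizon, the number of arms, the number of segments, the gap, the jump size and the segment length. CUSUM-Burst attains it without knowing the number of segments or the gaps.

The optimality claim concerns the number of plays, not the gap-weighted regret. When $KS/\Delta^2=T^{1-o(1)}$, the first terms of our two bounds can differ by a logarithmic factor. Our upper bound uses the smallest gap in each segment, and a version with individual arm gaps remains open. We have not optimized the constants or evaluated the policy empirically.

## A Lemma List

We use three standard facts.

**Lemma 1 (Hoeffding).** If $\xi$ takes values in an interval of length $1$, then $\mathbb E e^{\eta(\xi-\mathbb E\xi)}\le e^{\eta^2/8}$ for all real $\eta$. The same holds conditionally.

**Lemma 2 (Repeated trials).** Suppose trials start at increasing stopping times, each outcome is known before the next trial, and each trial succeeds with conditional probability at least $p$. Then the probability that the first $k$ trials all occur and fail is at most $(1-p)^k$. The expected number of trials up to and including the first success, counting all trials if none succeeds, is at most $1/p$.

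The first claim follows by induction on $k$, and the second by summing over $k$.

**Lemma 3 (Change of measure).**

(a) For a fixed policy and two Bernoulli environments $\mu,\mu'$, the divergence between the laws of the history through the choice of $I_t$ is $\sum_{u<t}\mathbb E_\mu[\operatorname{kl}(\mu_u(I_u),\mu'_u(I_u))]$.

(b) $\operatorname{kl}(x,x')\le6(x-x')^2$ for $x'\in[1/4,3/4]$.

(c) If $P(A)\ge1/2$, then $Q(A)\ge\frac14e^{-2\operatorname{KL}(P,Q)}$.

Part (a) is the chain rule; see Lattimore and Szepesvári (2020, Chapter 15). Part (b) follows from $\operatorname{kl}(x,x')\le(x-x')^2/(x'(1-x'))$. For (c), data processing gives $\operatorname{KL}(P,Q)\ge P(A)\log(1/Q(A))-\log2$.

## B Proof of Theorem 1

**Probability of $\mathcal G$.** Fix an arm $i$ and integers $1\le k\le k'\le T/K$, and let $m=k'-k+1$. Let $\chi_t$ indicate that slot $t$ is the play of arm $i$ in a sweep numbered between $k$ and $k'$. It is determined before $X_t$ is drawn, and $\sum_t\chi_t\le m$.

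Put $\Sigma=\sum_t\chi_t(X_t(i)-\mu_t(i))$. Iterating Lemma 1 gives $\mathbb E\exp(\eta\Sigma-\eta^2\sum_t\chi_t/8)\le1$, and so $\mathbb Ee^{\eta\Sigma}\le e^{\eta^2m/8}$. By Chernoff's bound,

$$\mathbb P\big(|\Sigma|>mw(m)\big)\le2e^{-2\Lambda}=2T^{-4}.$$

There are at most $K(T/K)^2\le T^2/2$ triples $(i,k,k')$. Hence $\mathbb P(\mathcal G^c)\le T^{-2}$.

**Lemma 4.** On $\mathcal G$, there are at most $S$ epochs, and each segment meets at most two epochs. Learning takes at most $654\Lambda H$ slots in total, and every $V_j$ is at most $3H$.

*Proof.* Suppose all slots of an epoch so far lie in segment $s$. Then $\|\hat\mu-\mu^s\|\le w(|W|)\le g/16$. Also $\|\bar Y_J-\mu^s\|\le w(|J|)$ for its monitoring windows. Thus (5) fails. An alarm can therefore occur only in a later segment than the one in which its epoch began. So at most one epoch begins in each segment, which proves the first two claims.

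Suppose a learning phase completes $m=\lceil324\Lambda/\Delta_s^2\rceil$ sweeps inside $s$, and let $W$ consist of these sweeps. Since $w(m)\le\Delta_s/18$, inequality (2) gives

$$\operatorname{gap}(\bar Y_W)\ge\Delta_s-2w(m)\ge16w(m).$$

For $J\subseteq W$, we have $\|\bar Y_J-\bar Y_W\|\le w(|J|)+w(m)\le2w(|J|)$. So (3) holds and the phase ends.

Allowing for two partial sweeps, a learning phase spends at most $K(m+2)\le327K\Lambda/\Delta_s^2$ slots in $s$. Summing over segments, with two epochs each, gives $654\Lambda H$. By (4), $256\Lambda V_j$ is at most the total learning time. Hence $V_j\le3H$. ∎

**Lemma 5.** Fix an epoch and a segment $s$ that is not calm. On $\mathcal G$, the epoch ends no later than the completion of its $m_s$-th monitoring sweep inside $s$. It spends at most $K(m_s+2)$ slots of $s$ on probes, and at most $K(m_s+2)$ on monitoring sweeps. Moreover, $m_s+2\le1603\Lambda/\Delta_s^2$.

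*Proof.* We have $w(m_s)\le d_s/4$ and $d_s>g/8$. A window $J$ of $m_s$ monitoring sweeps inside $s$ therefore satisfies

$$\|\bar Y_J-\hat\mu\|\ge d_s-w(m_s)\ge d_s/2+w(m_s)>g/16+w(m_s),$$

which raises an alarm. So $s$ contains at most $m_s$ complete and two partial monitoring sweeps of this epoch.

If the epoch makes $p$ probes in $s$, they trigger at least $\lfloor p/K\rfloor$ sweeps. All but possibly the last of these lie inside $s$. Hence $\lfloor p/K\rfloor\le m_s+1$, and $p\le K(m_s+2)$.

Finally, (2) gives $\Delta_s\le g+2d_s<10d_s$, which yields the last claim. ∎

**Counting the monitoring slots.** Work on $\mathcal G$, and fix an epoch and a segment $s$ that meets its monitoring phase.

- If $s$ is not calm, the epoch makes at most $CK\Lambda/\Delta_s^2$ probes in $s$, by Lemma 5.
- If $s$ is calm, its probes are counted by $F$, except for those of at most one burst launched before $s$. Here (2) gives $\Delta_s\le5g/4$, so that burst makes at most $n_{\max}\le CK\Lambda/\Delta_s^2$ probes.
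- A free slot can be suboptimal only if $s$ is hidden or far. In that case, all but at most $2Km_s\le CK\Lambda/\Delta_s^2$ of the free slots in $s$ are exposed.

Monitoring sweeps occupy no more slots in total than probes do. Sum over segments, with at most two epochs each, and add the learning time from Lemma 4. This gives the stated bound on $N_T$. ∎

## C Proof of Proposition 1

(a) In a calm segment, each increment of $Z$ has conditional mean at most $g/8-\rho/4\le-\rho/8$. Let $\tau$ be the number of probes the burst makes in $s$. This is a bounded stopping time, since whether the next probe occurs in $s$ is known before its reward is drawn.

The value of $Z$ is positive before each probe, and each increment is at least $-5/4$. Optional stopping gives

$$-\frac54\le\mathbb E[Z_\tau]\le\frac1\rho-\frac\rho8\,\mathbb E[\tau].$$

Since $\rho\le1$, it follows that $\mathbb E[\tau]\le18/\rho^2$.

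(b) Each increment $\xi$ within $s$ has conditional mean at least $\rho/4$. By Lemma 1, the conditional expectation of $e^{-2\rho\xi}$ is at most $e^{-\rho^2/2+\rho^2/2}=1$. Thus $e^{-2\rho Z}$, stopped when the burst or the segment ends, is a nonnegative supermartingale. It starts at $e^{-2}$, so it reaches $1$ with probability at most $e^{-2}$. ∎

## D Proof of Theorem 2

Fix the epoch, condition on $\mathcal H_j$, and drop the subscript $j$. The key step is to show that a hidden segment can be reached only through a long far segment, even if the learning window contains breakpoints.

**Lemma 6.** Suppose $\ell\ge660\Lambda$ and $g<\epsilon$. On $\mathcal G$, every monitoring slot in a hidden segment is preceded, within the epoch, by at least $L/2$ exposed slots in far segments.

*Proof.* Here $r=\epsilon$. The learning window $W$ occupies an interval of slots that ends just before monitoring begins. If segment $s$ contains $k\ge1$ complete sweeps of $W$, then (3) and $\mathcal G$ give

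$$d_s\le3w(k).\tag{6}$$

Call $s$ *large* if it contains at least $64\Lambda/\epsilon^2$ complete sweeps of $W$. By (6), a large segment has $d_s\le3\epsilon/8$. By Assumption 2, two adjacent segments cannot both be large.

Consider a segment that meets $W$ and is neither the first nor the last to do so. It lies inside $W$. By Assumption 1, it contains at least $L/K-2\ge64\Lambda/\epsilon^2$ complete sweeps, so it is large. Consequently $W$ meets at most three segments.

At most two sweeps of $W$ cross a segment boundary. So some segment $s_0$ contains at least

$$\frac{|W|-2}3\ge\frac{|W|}4\ge\frac{64\Lambda}{g^2}$$

complete sweeps, where we used (4). This segment is large, and (6) gives $d_{s_0}\le3g/8$. Thus $s_0$ is not hidden.

Suppose monitoring reaches a hidden segment. Then $s_1=s_0+1$ exists, and $d_{s_1}\ge\epsilon-3g/8>\epsilon/2$. So $s_1$ is far, and the hidden segment comes after it. In particular, $s_1$ is neither the first nor the last segment, and it has at least $L$ slots. Each of these slots lies in $W$ or in the monitoring phase.

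We count the slots of $s_1$ that are not exposed, using $m_{s_1}\le65\Lambda/\epsilon^2$.

- Since $s_1$ is not large, at most $66K\Lambda/\epsilon^2$ lie in $W$.
- By Lemma 5, at most $134K\Lambda/\epsilon^2$ are used for probes or monitoring sweeps.
- At most $2Km_{s_1}\le130K\Lambda/\epsilon^2$ are free but too close to the end of $s_1$.

The total is at most $330K\Lambda/\epsilon^2\le L/2$. All remaining slots of $s_1$ are exposed. ∎

**Successful slots.** Call an exposed slot in segment $s$ *successful* if it launches a burst whose value $Z$ stays positive through the first $Km_s$ probes, or until an earlier alarm. Whether the slot is successful is known before the next free slot.

Since $d_s\ge g/2$, we have $Km_s\le n_{\max}$. The first $Km_s$ probes trigger exactly $m_s$ sweeps. Together they take $2Km_s$ slots, which fit inside $s$. By Lemma 5, on $\mathcal G$ a successful slot is the last free slot of its epoch.

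Some pair $(i,\sigma)$ has $\sigma(\mu^s(i)-\hat\mu(i))=d_s$, and a burst draws this pair with probability $1/(2K)$. Apply Proposition 1(b) with $\rho=r$ in a far segment, and with $\rho=g$ in a hidden segment. Since $1-e^{-2}\ge1/2$, the conditional success probabilities are at least

$$p=\frac{\alpha r^2}{4K}\qquad\text{and}\qquad p'=\frac{\alpha g^2}{4K},$$

respectively. These probabilities are not conditioned on $\mathcal G$.

**The two bounds.** Let $\tilde D$ count the exposed slots in far segments, up to and including the first successful one. Define $\tilde D'$ in the same way for hidden segments. On $\mathcal G$, we have $D=\tilde D$ and $D'=\tilde D'$. Lemma 2 gives $\mathbb E\tilde D\le1/p$ and $\mathbb E\tilde D'\le1/p'$. This proves the first bound, and also the second when $\kappa=0$. If $g\ge\epsilon$, no segment is hidden and $D'=0$.

It remains to treat $\kappa=\ell/16$ and $g<\epsilon$. Let $A$ be the event that the epoch has an exposed slot in a hidden segment, and that the first such slot is preceded by at least $L/2$ exposed slots in far segments, all unsuccessful. By Lemma 2,

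$$\mathbb P(A)\le e^{-pL/2}=e^{-\alpha\ell/8}=e^{-2\kappa\alpha}.$$

The event $A$ is determined when that first slot is reached. Applying Lemma 2 from that time on gives $\mathbb E[\tilde D'\mathbf 1_A]\le\mathbb P(A)/p'$.

On $\mathcal G$, a success ends the epoch, so Lemma 6 shows that $D'>0$ implies $A$. Hence $D'\mathbf 1_{\mathcal G}\le\tilde D'\mathbf 1_A$, and the second bound follows. ∎

## E Proof of Theorem 3

Call epoch $j$ *regular* if it completes learning, $j\le S$ and $V_j\le3H$. This is determined by $\mathcal H_j$. By Theorem 1, on $\mathcal G$ every epoch that completes learning is regular. Put

$$U^*=\min\{3H,KS/\epsilon^2\},\qquad y^*=\sqrt{3H/T},\qquad \alpha^*=\sqrt{U^*/T}+\phi_\kappa(y^*).$$

A regular epoch has $U_j\le U^*$ and $\alpha_j\le\alpha^*$.

**Probes.** Consider a free slot in a calm segment of a regular epoch. By Proposition 1(a), its conditional expected contribution to $F$ is at most

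$$\alpha g^2\cdot\frac{18}{g^2}+\alpha r^2\cdot\frac{18}{r^2}\le36\alpha^*.$$

Summing over slots gives $\mathbb E[F\mathbf 1_{\mathcal G}]\le36\alpha^*T$.

**Delays.** The following sums run over regular epochs, and the inequalities hold on every sample path. Since $\alpha_j\ge\sqrt{U_j/T}$,

$$\sum_j\frac{4K}{\alpha_jr_j^2}\le4\sqrt T\sum_j\frac{U_j-U_{j-1}}{\sqrt{U_j}}\le8\sqrt{TU^*}.$$

Let $y_j=\sqrt{V_j/T}$. We have $\alpha_j\ge\phi_\kappa(y_j)\ge y_j/(1+\kappa y_j)$ and $e^{\kappa\phi_\kappa(y_j)}=1+\kappa y_j$. Therefore

$$\frac{e^{-2\kappa\alpha_j}}{\alpha_j}\le\frac1{y_j(1+\kappa y_j)}.$$

The right side decreases in $y_j$, and $K/g_j^2=T(y_j^2-y_{j-1}^2)$. Hence

$$\sum_j\frac{4K}{\alpha_jg_j^2}e^{-2\kappa\alpha_j}\le4T\int_0^{y^*}\frac{2y\,dy}{y(1+\kappa y)}=8T\phi_\kappa(y^*).$$

Theorem 2 and the tower property now give $\mathbb E[\mathbf 1_{\mathcal G}\sum_j(D_j+D'_j)]\le8\alpha^*T$.

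**Combining the terms.** Since $N_T\le T$, Theorem 1 yields

$$\mathbb E[N_T]\le1+C\Lambda H+80\sqrt{TU^*}+80T\phi_\kappa(y^*).$$

Let $y=\sqrt{H/T}$. By concavity, $\phi_\kappa(y^*)\le\sqrt3\,\phi_\kappa(y)$. If $\kappa=\ell/16$, then $\phi_\kappa(y)\le16\phi_\ell(y)$. If $\kappa=0$, then $\ell<660\Lambda$, and the inequality $\log(1+z)\ge z-z^2/2$ gives

$$T\phi_0(y)=Ty\le T\phi_\ell(y)+\ell H/2\le T\phi_\ell(y)+330\Lambda H.$$

The first claim follows in both cases. The second follows from $H\le KS/\Delta^2$. ∎

## F Proof of Theorem 4

Let $\delta=\max(\epsilon,\Delta)$. We first consider one block of $n=4q$ slots, where $q\ge L$ is an integer. Fix a level $\beta\in\{1/4,1/2\}$. All rewards are Bernoulli.

In the *base* environment, arm $1$ has mean $\beta+\Delta$ and the other arms have mean $\beta$. An *alternative* modifies one arm $i\ge2$ in one of the following ways, with $\tau\in\{q+1,\dots,2q\}$.

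- **Type I.** Its mean is $\beta+2\Delta$ throughout.
- **Type II.** Its mean is $\beta+2\delta$ from slot $\tau$ onward.
- **Type III**, used only if $\Delta\le\epsilon$. Its mean is $\beta+2\Delta+\epsilon$ in slots $\tau,\dots,\tau+L-1$, and $\beta+2\Delta$ afterward.

Each environment has at most three segments, all of length at least $L$. All gaps are at least $\Delta$, all nonzero jumps are at least $\epsilon$, and all means lie in $[\beta,\beta+3/32]$. Types I and II follow the arguments of Lai and Robbins (1985) and Garivier and Moulines (2008). Type III gives the new term.

**Lemma 7.** Suppose a policy has $\mathbb E[N_n]\le fn$ in the base environment, where $0<f\le1/8$. There is a universal $c_0\in(0,1]$ such that, for each type, some alternative of that type has $\mathbb E[N_n]$ at least

$$\text{(I)}\ \ \frac n4e^{-96fn\Delta^2/K},\qquad
\text{(II)}\ \ c_0\min\Big\{n,\frac K{f\delta^2}\Big\},\qquad
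\text{(III)}\ \ c_0\min\Big\{n,\frac K{f\Delta^2}\Big\}e^{-864f\ell}.$$

*Proof.* In each case we draw indices uniformly at random and do not reveal them to the policy. Let $P$ be the joint law of the indices and the history in the base environment. Let $Q$ be their joint law when the environment is the indexed alternative. The divergence between $P$ and $Q$ is the average, over the indices, of the divergences in Lemma 3(a).

*Type I.* Draw $i\in\{2,\dots,K\}$ and $t\in\{1,\dots,n\}$. Under $P$, arm $i$ is played at most $fn/(K-1)\le2fn/K$ times in expectation. Each such play contributes at most $24\Delta^2$ to the divergence. So $\operatorname{KL}(P,Q)\le48fn\Delta^2/K$. Also $P(I_t\ne i)\ge1/2$. Lemma 3(c) gives $Q(I_t\ne i)\ge\frac14e^{-96fn\Delta^2/K}$. Arm $i$ is optimal under $Q$, so (I) holds on average over the alternatives.

*Type III.* Draw $i$ and $\tau$. For each fixed offset $0\le u\le2q$,

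$$P(I_{\tau+u}=i)\le\frac{fn}{q(K-1)}\le\frac{8f}K\le\frac12.\tag{7}$$

Fix an integer $k$ with $0\le k<\min\{q,K/(f\Delta^2)\}$, and stop the history at the choice of $I_{\tau+L+k}$. A play of arm $i$ contributes at most $6(3\epsilon)^2$ to the divergence during the middle segment, and at most $24\Delta^2$ afterward. By (7), the divergence of the stopped laws is at most

$$\frac{8f}K\big(54\epsilon^2L+24\Delta^2k\big)\le432f\ell+192.$$

Lemma 3(c) and (7) give $Q(I_{\tau+L+k}\ne i)\ge\frac14e^{-384-864f\ell}$. Arm $i$ is optimal in this slot. Summing over $k$ proves (III).

*Type II.* Repeat the last argument with $L$ replaced by $0$ and $\Delta$ replaced by $\delta$. The divergence is then at most $192$. ∎

**One block.** Suppose $b=K/(n\Delta^2)\le1$. For a given policy, let $fn$ be the largest value of $\mathbb E[N_n]$ over the base environment and all alternatives. Then $f>0$, because the first play cannot be optimal both in the base environment and in a Type I alternative. We claim that

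$$f\ge c\,\Psi(b),\qquad \Psi(b)=b\log(1+1/b)+\frac\Delta\delta\sqrt b+\phi_\ell(\sqrt b).\tag{8}$$

Each term of $\Psi(b)$ is at most $1$, so we may assume $f\le1/8$ and apply Lemma 7. We use the elementary inequality

$$\log(1+aze^{a'z})\le(a+a')z\qquad(a,a',z\ge0).\tag{9}$$

With $z=f/b$, bound (I) gives $1/b\le4ze^{96z}$. By (9), $b\log(1+1/b)\le100f$.

Bound (II) gives either $f\ge c_0$ or $f^2\ge c_0b\Delta^2/\delta^2$. In both cases, $f\ge c_0\sqrt b\,\Delta/\delta$.

If $\Delta>\epsilon$, this also bounds the third term, since $\phi_\ell(\sqrt b)\le\sqrt b$. If $\Delta\le\epsilon$, bound (III) gives either $fe^{864f\ell}\ge c_0$ or $f^2e^{864f\ell}\ge c_0b$. In both cases, $fe^{864f\ell}\ge c_0\sqrt b$. Applying (9) with $z=f\ell$ gives

$$\log(1+\ell\sqrt b)\le(864+1/c_0)f\ell.$$

This proves (8).

**Concatenating blocks.** Take $B=\lfloor S/3\rfloor$ blocks, with $q=\lfloor T/(4B)\rfloor$ and $n=4q$. The hypotheses give

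$$q\ge L,\qquad Bn\ge T/2,\qquad T/S\le n\le5T/S.$$

Thus $b_0/5\le b\le b_0\le1$, where $b_0=KS/(T\Delta^2)$.

Alternate $\beta$ between $1/4$ and $1/2$ from block to block. Every arm then jumps by at least $5/32\ge\epsilon$ at each block boundary. Extend the final segment through slot $T$. Any choice of block environments gives a member of $\mathcal E$ with the additional properties stated in the theorem.

Choose the block environments in order. Once the earlier blocks are fixed, their history serves as internal randomness for the policy in the next block, and its law does not depend on later choices. By (8), some environment for that block causes at least $cn\Psi(b)$ expected suboptimal plays in it. Summing over blocks gives $\mathbb E[N_T]\ge cBn\Psi(b)$.

The function $\Psi$ is increasing and concave, with $\Psi(0^+)=0$. So $\Psi(b)\ge\Psi(b_0)/5$, and

$$\mathbb E[N_T]\ge\frac c{10}\,T\,\Psi(b_0).$$

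The quantity $T\Psi(b_0)$ is exactly the bracket in Theorem 4. ∎
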